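# Chains are the Worst Case for Plug and Play Frequency Control in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the worst network topologies for plug and play frequency control. We use the linearised lossless model of Pates and Mallada, in which buses have scalar dynamics and the network is constrained only through the aggregate susceptance at each bus. The buses are drawn from a library of $m$ types, each available in any number and at any rating. We show that every mode of every such network, however large or meshed, is also a mode of a chain of at most $2m$ buses that obeys the same susceptance limits. The chain either uses each type at most once, or consists of two mirror-image halves of that form. Stability over all topologies is therefore decided by these chains, also in the presence of delays. The length $2m$ is optimal. For each $m\ge2$ we construct $m$ stable rational bus models for which a chain of $2m$ buses is unstable, although under the same limits every smaller network is stable, as is every network of any size that omits a type.

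## 1. Introduction

Inverters from many manufacturers now share grids whose topology none of their designers knows. Pates and Mallada (2016) proposed a network protocol for this situation, building on Brockett and Willems (1965) and Lestas and Vinnicombe (2006). Every bus checks a positive real condition against a common multiplier, and receives in return a limit on the total susceptance that may be attached to it. The multiplier is to be designed from a short list of expected bus models. Their illustration is a two bus network, which a delayed iDroop controller is enough to destabilise.

This invites a question. Given the list of models and the susceptance limits, *what does the most dangerous network look like?* It might have two buses, or it might be a large mesh in which the devices interact around many loops. The answer tells an operator which networks must be examined before a set of devices can be declared compatible.

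For a single model the answer is classical. The network splits into one scalar loop per Laplacian eigenvalue (Fax and Murray, 2004), and each loop is a two bus network. Similar two bus equivalents are used for microgrids under uniformity assumptions (Gorbunov et al., 2020). With heterogeneous buses the Laplacian spectrum no longer determines stability (Peng and Liu, 2026). The closest result known to us is Theorem 3 of Pates and Mallada (2019). For a broad class of multipliers it destabilises a bus that strictly violates the protocol, but it does so by designing new neighbours, which need not belong to the given list. Recent work gives sufficient certificates for more detailed grid models (Hallinan and Lestas, 2026; Huang et al., 2026), and exact tests for a given network (Bačić et al., 2026). We know of no earlier result that identifies a worst topology for a given heterogeneous list, or bounds its size.

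In this paper we show that the worst network is a chain. We consider lossless networks of scalar buses, built from $m$ types that can be installed at any rating (Section 2). Among all networks with a given mode, the least heavily loaded can be taken to be a chain in which no type occurs more than twice (Section 3). This plays the part for topologies that the edge theorem of Bartlett et al. (1988) plays for polytopes of polynomials. We then show that two bus networks can misjudge the critical loading by a factor approaching two, and that all $2m$ buses can be needed to reveal an instability (Section 4).

## 2. Power Networks Built from a Library of Buses

As in Pates and Mallada (2016), the power system is the negative feedback interconnection of diagonal bus dynamics $P(s)$ and network dynamics $\frac1sL$. We write $j=\sqrt{-1}$.

### 2.1 Bus Dynamics

A *library* is a list of scalar transfer functions $p_1,\dots,p_m$, called *types*. For example, a swing equation with a delayed iDroop controller gives
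$$p(s)=\Big(Ms+D+e^{-s\tau}\frac{K^\nu s+K^\delta K}{s+K^\delta}\Big)^{-1}.$$

**Assumption 2.1.** Bus $i$ has a type $a(i)$ and a *rating* $c_i>0$, and $P=\operatorname{diag}(p_{a(i)}/c_i)$. Types may be repeated, and the ratings are arbitrary.

A bus of rating $c$ behaves as $c$ unit devices in parallel. Free ratings are natural here, because the protocol's requirement that $h(s)(\frac{\gamma}{2}s+p(s))$ be strictly positive real is unchanged when $p$ and $\gamma$ are divided by the same number. We use this scaling to normalise every type to $\gamma=1$.

### 2.2 Network Dynamics

**Assumption 2.2.** $L$ is the Laplacian of a finite undirected graph with line susceptances $B_{il}\geq0$.

The *loading* of a network is $\max_i L_{ii}/c_i$. The network is *admissible* if its loading is at most $1$. This is the protocol's limit $L_{ii}\le1/\gamma_i$, with $\gamma_i=1/c_i$.

A point $s_0\neq0$ at which the types are finite is a *mode* of the network if
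$$\big(s_0I+P(s_0)L\big)\theta=0\quad\text{for some }\theta\ne0. \tag{1}$$
When discussing stability we take the types to be analytic in the open right half plane, bounded and continuous on its closure, and positive at $s=0$. A network is then *stable* if it has no mode with $\operatorname{Re}s_0\ge0$. The excluded point $s=0$ accounts for the freedom to shift all angles together.

**Definition 2.3.** A *chain* is a network whose graph is a path. It is *simple* if its buses have distinct types. It is *mirrored* if it consists of two identical simple chains, possibly single buses, whose last buses are joined by a tie line.

Simple and mirrored chains have at most $2m$ buses.

### 2.3 Connection with Symmetric Matrices

Let $\mathcal S_n$ be the compact set of real symmetric $n\times n$ matrices with nonnegative entries and spectral norm at most $1$. If a network has loading at most $\kappa$ and $C=\operatorname{diag}(c_i)$, then
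$$S=I-\kappa^{-1}C^{-1/2}LC^{-1/2}$$
is symmetric, entrywise nonnegative, and similar to a stochastic matrix. Hence $S\in\mathcal S_n$.

Fix $s_0$. If $p_{a(i)}(s_0)=0$, then (1) forces $\theta_i=0$. We discard such types and delete the corresponding rows and columns of $S$, which preserves the properties just listed. For the remaining types put
$$q_a=\frac{s_0}{p_a(s_0)}\neq0,\qquad \mu_a(\kappa)=1+\frac{q_a}{\kappa}.$$
With $\psi=C^{1/2}\theta$, equation (1) becomes
$$\mu_{a(i)}(\kappa)\,\psi_i=(S\psi)_i\quad\text{for all }i. \tag{2}$$

## 3. A Worst-Case Topology for Power Systems

We first prove the reduction to chains, and then explain what it means for plug and play operation.

### 3.1 A Reduction to Chains

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, suppose that $s_0$ is a mode of some network built from $p_1,\dots,p_m$. Then among all such networks with mode $s_0$ there is one of least loading, $\kappa_*$, that is a simple or mirrored chain. Every interior bus of this chain has $L_{ii}=\kappa_*c_i$.*

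The idea is to raise the loading until a certificate for the absence of the mode breaks down. At that moment the certificate is itself the mode shape of a network, and plane geometry shows that this network needs no loops.

We use two lemmas. The first is a multiplier argument of a familiar kind, related to phase-type multipliers (Ringh et al., 2022) and link-wise certificates (Mariano and Cantoni, 2024). The second treats the entries of an eigenvector as the vertices of a polygon, an idea that goes back to Dmitriev and Dynkin (1946).

**Lemma 3.2.** *Let $S\in\mathcal S_n$ and $\mu_i\psi_i=(S\psi)_i$ for all $i$. Let $V_1,\dots,V_n$ be nonzero complex numbers, and put $g_i=\psi_i/V_i$. Then*
$$\sum_i\operatorname{Re}(\mu_iV_i^2)\,|g_i|^2=\sum_{i,l}S_{il}\operatorname{Re}(V_iV_l)\operatorname{Re}(\bar g_ig_l). \tag{3}$$
*In particular, suppose that $\operatorname{Re}(\mu_iV_i^2)\ge1$ and $|\operatorname{Re}(V_iV_l)|\le1$ for all $i,l$. If either family of inequalities is strict throughout, then $\psi=0$.*

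*Proof.* Multiply $\mu_iV_ig_i=\sum_lS_{il}V_lg_l$ by $V_i\bar g_i$ and sum over $i$. Since $S_{il}V_iV_l$ is symmetric in $i$ and $l$, we may replace $\bar g_ig_l$ by its real part. Taking real parts gives (3). The last claim follows from $\sum_{i,l}S_{il}|g_i||g_l|\le\|g\|^2$. ∎

**Lemma 3.3.** *Let $X\subset\mathbb C$ be finite, with $\operatorname{Re}(xy)\le1$ for all $x,y\in X$. Join distinct points $x,y\in X$ when $\operatorname{Re}(xy)=1$. The resulting graph has no cycle.*

*Proof.* Suppose that $x_1,\dots,x_n$, with $n\geq3$, is a cycle, indexed modulo $n$. Let $\Pi$ be the convex hull of these points. The lines
$$\Lambda_k=\{y:\operatorname{Re}(x_ky)=1\}$$
are distinct supporting lines of $\Pi$. The point $x_k$ lies on both $\Lambda_{k-1}$ and $\Lambda_{k+1}$, so it is a vertex. Thus $\Pi$ is an $n$-gon. Each $\Lambda_k$ contains two vertices, so these $n$ lines carry all $n$ sides, and
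$$\Pi=\{y:\operatorname{Re}(x_ky)\le1\text{ for all }k\}. \tag{4}$$

In particular $0$ is interior to $\Pi$, so $R=\max_{y\in\Pi}\operatorname{Re}(y^2)$ is positive. Let $y_0$ attain this maximum. Differentiating along the segment from $y_0$ to $x_k$ gives $\operatorname{Re}(x_ky_0)\le R$. By (4), $y_0/R\in\Pi$. Hence $1/R\le R$, that is, $R\ge1$.

Now write $y_0=\sum_k\lambda_kx_k$ as a convex combination. Then
$$1\le R=\sum_{k,l}\lambda_k\lambda_l\operatorname{Re}(x_kx_l)\le1,$$
so $\operatorname{Re}(x_k^2)=1$ for some $k$. The line $\Lambda_k$ then contains the three vertices $x_{k-1},x_k,x_{k+1}$, which is impossible. ∎

*Proof of Theorem 3.1.* We use the notation of Section 2.3.

*Step 1: the one-sided case.* Suppose that the numbers $\operatorname{Im}q_a$ are all nonnegative, or all nonpositive. Take any network with mode $s_0$, and let $\kappa$ be its loading. By (2), $\sum_i\mu_{a(i)}|\psi_i|^2=\psi^*S\psi$ is real. So $\psi_i=0$ unless $q_{a(i)}$ is real. Since $\|S\psi\|\le\|\psi\|$, some bus with $\psi_i\ne0$ has $|\mu_{a(i)}|\le1$, and therefore $q_{a(i)}\in[-2\kappa,0)$.

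Let $a$ be a type for which $q_a$ is real, negative and of least modulus. Join two buses of type $a$ and rating $1$ by a line of susceptance $|q_a|/2$. This mirrored chain has mode $s_0$, with $\theta=(1,-1)$, and its loading is at most $\kappa$. This proves the theorem in the one-sided case. From now on we assume that $\operatorname{Im}q_a$ takes both signs.

*Step 2: a critical certificate.* Call a vector $V=(V_a)$, indexed by the types, *$\kappa$-feasible* if
$$\operatorname{Re}\big(\mu_a(\kappa)V_a^2\big)=1,\qquad|\operatorname{Re}(V_aV_b)|\le1\qquad\text{for all }a,b. \tag{5}$$
Call it *strictly* $\kappa$-feasible if all the inequalities are strict. Let $\mathcal K$ be the set of $\kappa>0$ that admit a strictly $\kappa$-feasible vector.

For small $\kappa$ every $|\mu_a(\kappa)|$ exceeds $1$, and $V_a=\mu_a(\kappa)^{-1/2}$ shows that $\kappa\in\mathcal K$. The set $\mathcal K$ is open, because after a small change in $\kappa$ the equalities in (5) are restored by multiplying each $V_a$ by a real factor close to $1$. By Lemma 3.2, if $\kappa\in\mathcal K$ then no network of loading at most $\kappa$ has mode $s_0$.

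It follows that $\kappa_*=\sup\mathcal K$ is positive and finite, that $\kappa_*\notin\mathcal K$, and that every network with mode $s_0$ has loading at least $\kappa_*$.

We claim that a $\kappa_*$-feasible vector exists. Take $\kappa_\nu\to\kappa_*$ and $\kappa_\nu$-feasible vectors $V^\nu$. It suffices to show that they are bounded. For a type with $\operatorname{Im}q_a\neq0$, conditions (5) bound both the real and the imaginary part of $(V_a^\nu)^2$. Along a subsequence these entries therefore converge to limits $V_a$, which are nonzero.

Suppose that $|V_b^\nu|\to\infty$ and $V_b^\nu/|V_b^\nu|\to u$ along a further subsequence. Then (5) gives $\operatorname{Re}(u^2)=0$, and $\operatorname{Re}(uV_a)=0$ for each of the limits above. So every such $V_a^2$ is a positive multiple of the purely imaginary number $-\bar u^2$. Consequently $\operatorname{Re}(\mu_a(\kappa_*)V_a^2)$ has opposite signs for two types whose $\operatorname{Im}q_a$ have opposite signs. This contradicts (5), and proves the claim.

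Fix a $\kappa_*$-feasible $V$, and write $\mu_a=\mu_a(\kappa_*)$.

*Step 3: the certificate is a mode shape.* Introduce two *nodes* $\xi=(a,\pm)$ for each type $a$. Give them the type $a(\xi)=a$, the *position* $x_\xi=\pm V_a$, and the value $\mu_\xi=\mu_a$. The inequalities in (5) say that $\operatorname{Re}(x_\xi x_\eta)\le1$ for all nodes $\xi,\eta$. Call the ordered pair $(\xi,\eta)$ *tight* if equality holds, allowing $\xi=\eta$. Tight pairs exist because $\kappa_*\notin\mathcal K$.

For real numbers $t_a$, replace $V_a$ by $V_a+\epsilon jt_a/(\mu_aV_a)$. This changes $\operatorname{Re}(\mu_aV_a^2)$ by $O(\epsilon^2)$, so a real factor $1+O(\epsilon^2)$ restores the equalities in (5). The derivative of $\operatorname{Re}(x_\xi x_\eta)$ at $\epsilon=0$ is
$$t_{a(\xi)}D_{\xi\eta}+t_{a(\eta)}D_{\eta\xi},\qquad D_{\xi\eta}=-\operatorname{Im}\frac{x_\eta}{\mu_\xi x_\xi}. \tag{6}$$
No choice of $t$ makes (6) negative for all tight pairs, since that would produce a strictly $\kappa_*$-feasible vector.

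Gordan's theorem states that if finitely many real linear forms cannot all be made negative, then a nontrivial nonnegative combination of them vanishes. Let $w_{\xi\eta}\ge0$ be the coefficients of such a combination of the forms (6), and set $w_{\xi\eta}=0$ on pairs that are not tight. The form (6) is unchanged if we exchange $\xi$ and $\eta$, or reverse both of their signs. By averaging, we may assume that $w$ has the same two symmetries.

The coefficient of each $t_a$ now gives $\sum_\eta w_{\xi\eta}D_{\xi\eta}=0$ for every $\xi$. That is, $\sum_\eta w_{\xi\eta}x_\eta=\lambda_\xi\mu_\xi x_\xi$ for some real $\lambda_\xi$. Multiplying by $x_\xi$ and taking real parts shows that $\lambda_\xi=\sum_\eta w_{\xi\eta}$. Therefore
$$\sum_\eta w_{\xi\eta}\,(x_\eta-\mu_\xi x_\xi)=0\quad\text{for every node }\xi. \tag{7}$$

*Step 4: extracting a path.* Call $\xi$ and $\eta$ *neighbours* if $w_{\xi\eta}>0$. The positions of the neighbours of $\xi$ lie on the line $\{y:\operatorname{Re}(x_\xi y)=1\}$. By (7), $\mu_\xi x_\xi$ is a weighted mean of them.

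Since no $\mu_\xi$ equals $1$, some two neighbours have different positions. Start a sequence with such a pair, and extend it as follows. Suppose that it ends with $\xi',\xi$, at positions $x',x$.

- If $\mu_\xi x=x'$, stop.
- Otherwise $\xi$ has a neighbour $\xi''$ whose position $x''$ lies strictly on the other side of $\mu_\xi x$ from $x'$. Thus $\mu_\xi x=\alpha x'+(1-\alpha)x''$ with $0<\alpha<1$. If $x''=x$, stop. If not, append $\xi''$ and repeat.

Extend the other end of the sequence in the same way. The positions trace a walk in the graph of Lemma 3.3 on $X=\{\pm V_a\}$. This walk never backtracks, because $x''\ne x'$. The graph is a forest, so the walk never repeats a point, and both extensions stop.

We obtain $n\geq2$ nodes, with distinct positions $x_1,\dots,x_n$ and types $a(1),\dots,a(n)$, such that
$$\mu_{a(k)}x_k=\alpha_kx_{k-1}+\beta_kx_{k+1}+(1-\alpha_k-\beta_k)x_k. \tag{8}$$
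Here $\alpha_1=\beta_n=0$, all other $\alpha_k$ and $\beta_k$ are positive, and $\alpha_k+\beta_k\le1$, with equality for $1<k<n$.

*Step 5: mirror symmetry.* Suppose that some type occurs twice, so that $x_l=-x_i$ for some $i<l$. Negation is an automorphism of the forest with no fixed vertex. It reverses the unique path from $x_i$ to $x_l$, and so exchanges the ends of its middle edge. Hence $x_{r+1}=-x_r$ for some $r$.

There is only one such index. Indeed, if $r'<r$ were two of them, negation would send the pair $x_{r'+1},x_r$, at graph distance $r-r'-1$, to the pair $x_{r'},x_{r+1}$, at distance $r-r'+1$. It follows that $x_1,\dots,x_r$ contains no opposite pair, so its types are distinct.

Replace the sequence by
$$x_1,\dots,x_r,-x_r,\dots,-x_1,$$
reflecting the types and exchanging the roles of $\alpha$ and $\beta$ in the second half. Equations (8), and the conditions on their coefficients, still hold.

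*Step 6: the chain.* Set
$$c_1=1,\qquad c_{k+1}=c_k\beta_k/\alpha_{k+1},\qquad B_{k,k+1}=\kappa_*c_k\beta_k.$$
This defines a simple or mirrored chain. Multiplying (8) by $\kappa_*c_k$ gives $c_kq_{a(k)}x_k+(Lx)_k=0$, which is (1) with $\theta=x$. Finally, $L_{kk}=\kappa_*c_k(\alpha_k+\beta_k)$. So the loading is at most $\kappa_*$, and every interior bus attains this value. By Step 2, no network with mode $s_0$ has smaller loading. ∎

### 3.2 A Plug and Play Interpretation

Theorem 3.1 holds at every $s_0$, and uses nothing about the types except their values there. It therefore applies to any specification on the location of the modes.

**Corollary 3.4.** *Under Assumptions 2.1 and 2.2, let the library be finite or infinite, and let $\Omega\subset\mathbb C\setminus\{0\}$ be a set on which the types are finite. Some admissible network has a mode in $\Omega$ if and only if some admissible simple or mirrored chain does.*

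*Proof.* Apply Theorem 3.1 to the finitely many types present in the network. ∎

Taking $\Omega$ to be a half plane or a sector shows that stability, growth rates and damping ratios over all topologies are decided by chains. The result has the following further consequences.

*Certification:* To certify $m$ device models for every admissible network, it is necessary and sufficient to examine chains of at most $2m$ buses, over all of their ratings and susceptances. Forbidding loops in the grid would not admit a single additional library.

*Robustness:* Uncertain delays or gains are handled by listing every possible model as a type. A network is then reduced to a chain made of the same models.

*Whole units:* A mode in the open right half plane survives small changes of the chain, by Hurwitz's theorem. We may weaken the lines slightly, make the ratings rational, and multiply all ratings and susceptances by a common denominator. Such an instability is therefore also exhibited by an admissible chain with a whole number of unit devices at each bus.

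*Line dynamics:* If all lines share the same dynamics, so that the network is $f(s)L$, the proof applies with $q_a=1/(f(s_0)p_a(s_0))$ wherever $f(s_0)$ is finite and nonzero. We make no claim for lines with differing dynamics, or for multivariable buses.

The freedom in Assumption 2.1 is needed. Take four fixed buses of one type, with ratings $1,2,4,7$, and let $q=-2$. For an admissible network, (1) reads $W\theta=-\theta$, where $W=I-C^{-1}L$ is stochastic. Considering a bus at which $|\theta_i|$ is largest shows that its component is bipartite, with $L_{ii}=c_i$ throughout. The two sides then have equal total rating. The only possibility is the star centred on the bus of rating $7$. So these four buses produce the mode in a star, but in no chain.

## 4. Worst-Case Analysis of Small Test Networks

To see what the longer chains add, we first compare them with two bus networks. Put $z_a=-p_a(s_0)/s_0$. Two buses of types $a$ and $b$, joined by a line of susceptance $B$, have mode $s_0$ exactly when
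$$\frac{B}{c_1}z_a+\frac{B}{c_2}z_b=1. \tag{9}$$

The upper bound in the next result comes from the convex hull argument that underlies the protocol.

**Proposition 4.1.** *If $s_0$ is a mode of a network of loading $\kappa$, then it is a mode of a two bus network from the same library with loading less than $2\kappa$. The factor $2$ cannot be reduced, even for $m=2$.*

*Proof.* Let $u=L\theta$. By (1), $\theta_i=z_{a(i)}u_i/c_i$, so $u\neq0$. Since $C^{-1/2}LC^{-1/2}\preceq2\kappa I$,
$$\sum_iz_{a(i)}\frac{|u_i|^2}{c_i}=\theta^*L\theta\ge\frac1{2\kappa}\sum_i\frac{|u_i|^2}{c_i}.$$
Hence the convex hull of the $z_a$ has a largest real point $r\ge1/(2\kappa)$. This point lies on the boundary of the hull, so $r=tz_a+(1-t)z_b$ with $0<t<1$ and possibly $a=b$. The choice $B=1$, $c_1=r/t$, $c_2=r/(1-t)$ satisfies (9), and has loading less than $2\kappa$.

For the second claim take a nonreal $s_0$, a small $\delta>0$, and types with
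$$z_2=-j,\qquad 1/z_1=2(1-\delta)+\delta(1-j)/2.$$
Consider the chain with types $2,1,1,2$, ratings $\delta,1,1,\delta$ and susceptances $\delta,1-\delta,\delta$. It has loading $1$, and satisfies (1) with $\theta=(\frac{1+j}2,1,-1,-\frac{1+j}2)$. Neither $z_1$ nor $z_2$ is real, so (9) requires one bus of each type. The real part of (9) then forces a loading of at least $1/\operatorname{Re}z_1$, which tends to $2$ as $\delta\to0$. ∎

We now show that no bound below $2m$ holds in Theorem 3.1, even for the question of stability alone.

**Theorem 4.2.** *For every $m\ge2$ there are stable, strictly proper, real rational types $p_1,\dots,p_m$, with $p_a(0)>0$, such that:*

1. *an admissible mirrored chain of $2m$ buses, with equal ratings and equal lines, has a mode in the open right half plane;*
2. *every admissible network with fewer than $2m$ buses is stable;*
3. *every admissible network that omits a type is stable, whatever its size.*

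The construction is based on a regular polygon. Let $\varphi=\pi/(2m)$, and for $k=0,\dots,2m+1$ define
$$n_k=(-1)^k(2k-1),\qquad x_k=\frac{e^{-jn_k\varphi/2}}{\sqrt{\cos\varphi}},\qquad\mu_k=\frac1{x_k^2}.$$
Every $n_k$ is congruent to $3$ modulo $4$, and $n_1,\dots,n_{2m}$ are distinct modulo $8m$. So $x_1,\dots,x_{2m}$ are the vertices of a regular $2m$-gon. Direct substitution gives
$$x_0=x_1,\qquad x_{2m+1-k}=-x_k,\qquad x_kx_{k\pm1}=\frac{e^{\pm j(-1)^k\varphi}}{\cos\varphi}.$$
Therefore, for $1\le k\le2m$,
$$\operatorname{Re}(x_kx_{k\pm1})=1,\qquad\mu_kx_k=\tfrac12(x_{k-1}+x_{k+1}),\qquad x_{k-1}\ne x_{k+1}. \tag{10}$$
Since $(n_k+n_l)/2$ is odd, we also have $|\operatorname{Re}(x_kx_l)|\le1$ for all $k,l$.

We assign the value $\mu_a$ to type $a$, for $1\le a\le m$. Let $\mathcal C$ be the chain with types $1,\dots,m,m,\dots,1$, ratings $1$ and susceptances $\frac12$. It has loading $1$. By (10), it satisfies (2) with $\kappa=1$ and $\psi=x$.

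**Lemma 4.3.** *Let $S\in\mathcal S_n$, assign types $a(i)$ arbitrarily, and suppose that $|\zeta-\frac12|<\frac12$ or $\zeta=1$. If $I-\zeta\operatorname{diag}(1/\mu_{a(i)})S$ is singular, then $\zeta=1$, $n\ge2m$, and $S$ has a zero diagonal entry.*

*Proof.* Let $\psi\ne0$ be a null vector. Apply Lemma 3.2 with the values $\mu_{a(i)}/\zeta$ and with $V_i=x_{a(i)}$. If $\zeta\neq1$ then $\operatorname{Re}(1/\zeta)>1$, which forces $\psi=0$. Hence $\zeta=1$, and (3) gives
$$\|g\|^2=\sum_{i,l}S_{il}\operatorname{Re}(V_iV_l)\operatorname{Re}(\bar g_ig_l)\le\sum_{i,l}S_{il}|g_i||g_l|\le\|g\|^2 .$$
Equality holds throughout. In particular $S|g|=|g|$, so the support of $g$ is a union of connected components of the graph of $S$.

Fix one of these components. Whenever $S_{il}>0$ within it, $\operatorname{Re}(V_iV_l)=\pm1$, and $g_l/g_i$ is real with the same sign. Multiply $\psi$ by a unimodular constant, and replace some of the $V_i$ by $-V_i$, so that $g>0$ on the component. Each $V_i$ is still a vertex of the polygon, and $\operatorname{Re}(V_iV_l)=1$ whenever $S_{il}>0$.

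Suppose that $V_i=x_k$. A line meets a circle at most twice, so by (10) every $l$ with $S_{il}>0$ has $V_l\in\{x_{k-1},x_{k+1}\}$. Moreover
$$\mu_kx_k=\sum_l\frac{S_{il}g_l}{g_i}V_l$$
is a convex combination. By (10) it is the midpoint of $x_{k-1}$ and $x_{k+1}$, so both values occur. By induction all $2m$ vertices occur, and $n\ge2m$. A bus with $V_i=x_2$ has $S_{ii}=0$, because $x_2\notin\{x_1,x_3\}$. ∎

*Proof of Theorem 4.2.* We give each type a narrow resonance near $s=j$ that reproduces the values above. Define
$$F(\nu)=\frac12\Big(\frac1{1+\nu}+\frac1{1+2\nu}\Big),\qquad H=\{\nu:\operatorname{Re}\nu\ge0,\ |\nu|\le32\}.$$
For $\operatorname{Re}\nu\geq0$, both fractions lie in the disc $|\zeta-\frac12|\le\frac12$, and they are distinct unless $\nu=0$. So $F(\nu)$ lies in the open disc, except that $F(0)=1$. Also $|F(\nu)|\le1/|\nu|$.

By Lemma 4.3, and the compactness of $H$ and $\mathcal S_n$, there is a $\delta\in(0,1]$ with the following property. For every $n<2m$, every $S\in\mathcal S_n$ and every assignment of types,
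$$\det\big(I-\operatorname{diag}(t_{a(i)})S\big)\ne0\quad\text{if }\max_a|t_a-F(\nu)/\mu_a|\le4\delta\text{ for some }\nu\in H. \tag{11}$$

For $0<\epsilon\le1$ define the stable real rational functions
$$T_a(s)=\frac{\epsilon^2}{(s+\epsilon)^2}+(1+\delta)\frac{4s^2}{(1+s)^4}\left[\frac1{\mu_a}F\Big(\frac{s-j}{\epsilon}\Big)+\frac1{\bar\mu_a}F\Big(\frac{s+j}{\epsilon}\Big)\right].$$
Note that $1/|\mu_a|=1/\cos\varphi\le\sqrt2$. For $\operatorname{Re}s\ge0$ we have
$$|s+\epsilon|^2\ge|s|^2+\epsilon^2,\qquad|1+s|^4\ge|s|^2+\epsilon^2.$$
If in addition $s\ne0$ and both $|s-j|$ and $|s+j|$ are at least $32\epsilon$, it follows that
$$|T_a(s)|\le\frac{\epsilon^2+|s|^2/\sqrt2}{\epsilon^2+|s|^2}<1. \tag{12}$$
On the other hand, $4s^2/(1+s)^4$ equals $1$ at $s=j$. So as $\epsilon\to0$,
$$T_a(j+\epsilon\nu)\to(1+\delta)F(\nu)/\mu_a \tag{13}$$
uniformly on bounded subsets of $\operatorname{Re}\nu\ge0$. For small $\epsilon$, (11) therefore applies to $t_a=T_a(j+\epsilon\nu)$ for all $\nu\in H$. The half disc around $-j$ is covered by conjugation. Together with (12), this proves that
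$$\det\big(I-\operatorname{diag}(T_{a(i)}(s))S\big)\neq0\quad\text{for all }\operatorname{Re}s\ge0,\ s\ne0,\ n<2m,\ S\in\mathcal S_n. \tag{14}$$

Now set
$$p_a(s)=\frac{sT_a(s)}{1-T_a(s)}.$$
Taking $n=1$ and $S=1$ in (14) shows that $1-T_a$ has no zero in the closed right half plane other than $s=0$. Near the origin $T_a=1-2s/\epsilon+O(s^2)$, and at infinity $T_a=O(s^{-2})$. So $p_a$ is stable and strictly proper, with $p_a(0)=\epsilon/2$.

For an admissible network put $S=I-C^{-1/2}LC^{-1/2}$. Then
$$\det(sI+PL)=\det\big(I-\operatorname{diag}(T_{a(i)})S\big)\prod_i\frac{s}{1-T_{a(i)}}. \tag{15}$$
Statement 2 follows from (14) and (15). Statement 3 follows from statement 2, because Theorem 3.1 reduces a network with at most $m-1$ types to a chain with at most $2m-2$ buses.

For statement 1, let $S$ be the matrix of $\mathcal C$, and put
$$\Delta(\zeta)=\det\big(I-\zeta\operatorname{diag}(1/\mu_{a(i)})S\big).$$
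Then $\Delta(0)=1$ and $\Delta(1)=0$. The function $\nu\mapsto\Delta((1+\delta)F(\nu))$ is analytic in $\operatorname{Re}\nu>0$ and tends to $1$ at infinity. It vanishes at the point $\nu_0>0$ where $F(\nu_0)=1/(1+\delta)$. By (13), (15) and Hurwitz's theorem, for small $\epsilon$ the chain $\mathcal C$ has a mode $j+\epsilon\nu$ with $\nu$ close to $\nu_0$. This mode lies in the open right half plane. ∎

The polygon with $m=2$ gives a concrete comparison at the single point $s_0=j$. Take types with $1+q_a=\mu_a$, that is,
$$z_1=1-j,\qquad z_2=(3+j)/5.$$

- *The protocol.* To certify loading $\kappa$ it needs a number $\hat h=jh(j)$ with $\operatorname{Re}\hat h\ge0$ and $\operatorname{Re}\{\hat h(\frac1{2\kappa}-z_a)\}>0$ for $a=1,2$. Since $\frac16z_1+\frac56z_2=\frac23$, this requires $\kappa<3/4$.
- *All networks.* The chain $1,2,2,1$ produces the mode at loading $1$. By the last assertion of Lemma 4.3, no network does so at smaller loading.
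- *Two buses.* Equation (9) forces $B/c_1=1/4$ and $B/c_2=5/4$, so the mode first appears at loading $5/4$.

Thus, for these two types, the protocol stops short of the true threshold and a two bus study overshoots it. Theorem 4.2 shows more generally that testing devices in pairs, or in groups of any fixed size, cannot establish that a library is safe. Testing chains that contain each device at most twice does.

## References

Bačić, I., Niehues, J., Böttcher, P.C., Dieball, C., Rydin Gorjão, L., Benigni, A., Hellmann, F., and Witthaut, D. (2026). A graph-theoretic view on the small-signal stability of inverter-based power grids. arXiv:2607.08260.

Bartlett, A.C., Hollot, C.V., and Huang, L. (1988). Root locations of an entire polytope of polynomials: it suffices to check the edges. *Mathematics of Control, Signals and Systems*, 1.

Brockett, R.W. and Willems, J.L. (1965). Frequency domain stability criteria, Part I. *IEEE Transactions on Automatic Control*, 10.

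Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10.

Fax, J.A. and Murray, R.M. (2004). Information flow and cooperative control of vehicle formations. *IEEE Transactions on Automatic Control*, 49.

Gorbunov, A., Peng, J.C.-H., and Vorobev, P. (2020). Identification of critical clusters in inverter-based microgrids. *Electric Power Systems Research*, 189.

Hallinan, L. and Lestas, I. (2026). Decentralised plug-and-play stability conditions for AC grids, Part I. arXiv:2609.07315.

Huang, L., Häberle, V., Leng, R., Xin, H., Geng, H., Dörfler, F., and He, X. (2026). Decentralized stability certificates for interoperability in power-electronics-dominated power systems. arXiv:2610.26527.

Lestas, I. and Vinnicombe, G. (2006). Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems. *IEEE Transactions on Automatic Control*, 51.

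Mariano, S. and Cantoni, M. (2024). Structured stability analysis of networked systems with uncertain links. arXiv:2403.14931.

Pates, R. and Mallada, E. (2016). Decentralized robust inverter-based control in power systems. arXiv:1612.05812.

Pates, R. and Mallada, E. (2019). Robust scale-free synthesis for frequency control in power systems. *IEEE Transactions on Control of Network Systems*, 6. arXiv:1804.00729.

Peng, X. and Liu, F. (2026). Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757.

Ringh, A., Mao, X., Chen, W., Qiu, L., and Khong, S.Z. (2022). Gain and phase type multipliers for feedback robustness. arXiv:2203.11837.
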